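\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lin}{\ell^{\star}_{\mathrm{lin}}}

\begin{document}
\title{A Short Proof for Private Pliable Index Coding with Circular Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private Pliable Index CODing (PICOD), each user must decode one new message, chosen by the sender, and learn nothing about any other individual message that it lacks. For side information sets that are equally spaced arcs of $s$ messages on a circle of $m$ messages, Liu and Tuninetti identified the infeasible cases and determined the optimal code length, either exactly or, for linear codes, to within one transmission.

This paper gives a short, self-contained proof of their theorem, for vanishing error probability and leakage. The converses follow from two entropy identities, and the codes are binary sums checked by a single criterion. The proof also removes the linearity assumption from their lower bound $\lceil\lfloor m/s\rfloor/2\rceil$, which applies when $s<m/2$ and either the spacing is $1$, or the spacing and $s$ are both $2$. In the feasible cases of this regime, linear codes are therefore optimal when $s$ divides $m$, and within one transmission of optimal otherwise.
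\end{abstract}

\section{Introduction}

\paragraph{Pliable Index Coding (PICOD)}
In index coding~\cite{BBJK}, a sender broadcasts to users who hold some of the messages and request specific others. PICOD, due to Brahma and Fragouli~\cite{BF}, lets the sender decide which new message each user receives. When the side information has a circular-arc structure and each user wants one message, Liu and Tuninetti showed that two transmissions suffice, and that one suffices exactly when an associated hypergraph has a $1$-factor~\cite[Theorem~3]{LTtight}.

\paragraph{Private PICOD}
Private index coding~\cite{NRM} forbids users to learn messages that they did not request. Sasi and Rajan~\cite{SR} constructed pliable codes with this property for users who hold $s$ consecutive messages out of $m$. Liu and Tuninetti~\cite{LT} allowed a general shift between users, shortened the codes for $s<m/2$, and added converse bounds. Their Theorem~1 is the subject of this paper.

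Its proof in~\cite{LT} uses three propositions on generator matrices and a list of schemes with several subcases. It also imports the converse of~\cite{LTtight} and, for $s\ge m/2$, the codes of~\cite{SR}. Those codes depend case by case on $m-s$ and on the quotient and remainder of $m$ divided by $m-s$, and they are verified through tables. Optimality among nonlinear codes for $s<m/2$ is left open in~\cite{LT}, and the follow-up~\cite{LTdec} still states the bound for linear codes.

\paragraph{Contributions and Paper Organization}
We prove the whole of~\cite[Theorem~1]{LT} without importing a converse or a code. One parity argument covers both infeasible families. One greedy entropy count replaces the rank argument, and it applies to nonlinear codes too. One construction replaces the two-transmission codes of~\cite{SR} for $s\ge m/2$. Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the theorem and credits the ideas that we reuse. The proof is in Section~\ref{sec:proof}, with two propositions proved in the appendices. Section~\ref{sec:conc} concludes.

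\section{System Model}\label{sec:model}

The messages $w_j$, $j\in\Z_m$, are independent and uniform on $\kappa$ bits, and $W_S:=(w_j)_{j\in S}$. User $i$ \emph{knows} the messages indexed by $A_i\subset\Z_m$ and \emph{misses} the others. We identify a message with its index. A code of length $\ell$ consists of a function $x$ of the messages, $\kappa\ell$ bits long, and a desired message $d_i\notin A_i$ for each user. Put
\[
K_i:=A_i\cup\{d_i\}.
\]
The code is \emph{$\epsilon$-valid} if every user $i$ recovers $w_{d_i}$ from $(x,W_{A_i})$ with error probability at most $\epsilon$, and
\[
H(w_j\mid x,W_{A_i})\ge(1-\epsilon)\kappa\quad\text{for all } j\notin K_i .
\]
Let $\ell^\star$ be the infimum of the $\ell$ such that, for every $\epsilon>0$, there is an $\epsilon$-valid code of length at most $\ell$ for some $\kappa$. Define $\lin$ in the same way for linear encoders.\footnote{In~\cite{LT} the value of $\epsilon$ is unspecified. It must be small: with $\kappa=1$ and $\epsilon=1/2$, sending nothing and guessing would qualify. Our codes have $\epsilon=0$, and our converses hold along every sequence of codes with $\epsilon\to0$. So, for integer lengths, Theorem~\ref{thm:main} also holds for each fixed $\epsilon$ below a threshold depending only on $m$.}

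\subsection{Circular Side Information and the Network Topology Hypergraph (NTH)}

Write $[a:b]:=\{a,\dots,b\}$, read modulo $m$. The side information sets are the translates of an arc of $s$ messages, $1\le s\le m-1$, by the multiples of a shift $h$. With $g:=\gcd(m,h)$, we may label the users by the multiples of $g$ in $\Z_m$, so that
\begin{equation}\label{eq:A}
A_i=[i:i+s-1],\qquad i\in g\Z_m .
\end{equation}
A code that is valid for $g=1$ is thus valid for every $g$.

The NTH has the users as vertices and, for each message, an edge formed by the users who miss it. A \emph{$1$-factor} is therefore a set of messages of which every user misses exactly one.

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
Consider the private PICOD with side information~\eqref{eq:A}, and let $k:=\lfloor m/s\rfloor$.

Impossibility: if $m$ is odd, $g=1$ and $s\in\{1,m-2\}$, then no $\epsilon$-valid code exists for sufficiently small $\epsilon$.

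For all other parameters the following holds.
\begin{itemize}
\item If $s\ge m/2$, or $g\ge3$, or $g=2$ and $s\ne2$, then
\begin{equation}\label{eq:exact}
\ell^\star=\lin=\begin{cases}1,&\text{if the NTH has a $1$-factor,}\\2,&\text{otherwise.}\end{cases}
\end{equation}
\item If $s<m/2$, and either $g=1$ or $s=g=2$, then
\begin{equation}\label{eq:bounds}
\lceil k/2\rceil\le\ell^\star\le\lin\le
\begin{cases}\lceil k/2\rceil,& s\mid m,\\ \lceil k/2\rceil+1,& s\nmid m.\end{cases}
\end{equation}
\end{itemize}
\end{thm}

This is~\cite[Theorem~1]{LT}, except that there the lower bound in~\eqref{eq:bounds} is stated only for $\lin$. To our knowledge the bound for $\ell^\star$ is new.

Several ingredients come from earlier work. The idea that one user can mimic another is from~\cite{LTtight,LT}, and the converse for~\eqref{eq:exact} is a direct form of the one in~\cite{LTtight}. Propositions~\ref{prop:one} and~\ref{prop:two} are entropy counterparts of the three propositions of~\cite{LT}, and the second adapts the acyclic subgraph bound of~\cite{BBJK}. Sums over disjoint sets are the conflict-free coloring codes of~\cite{KMK}, to which privacy adds a uniqueness condition. Pairing the multiples of $s$, and sending one message uncoded when $g\ge2$, are from~\cite{LT}. Sums of the two shapes in Lemma~\ref{lem:shapes} occur in~\cite{LT,SR}. For $s\ge m/2$ we keep the first transmission of~\cite{SR} and give a single rule for the second.

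\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

After some preliminaries, we prove the impossibility in Section~\ref{sub:imp}, the bounds~\eqref{eq:bounds} in Section~\ref{sub:small}, and the formula~\eqref{eq:exact} in Section~\ref{sub:rest}.

\subsection{Preliminaries}

\subsubsection{For the converses}
Take $\epsilon$-valid codes with $\epsilon\to0$. Along a subsequence, the $d_i$ are constant and the limits
\[
f(S):=\lim\kappa^{-1}H(W_S\mid x),\qquad S\subseteq\Z_m,
\]
exist. Write $f(S\mid T):=f(S\cup T)-f(T)$. This quantity obeys the chain rule, does not increase with $T$, and lies between $0$ and $|S\setminus T|$. If the codes have length at most $\ell$, then
\begin{equation}\label{eq:len}
f(\Z_m)\ge m-\ell .
\end{equation}
Fano's inequality gives $f(d_i\mid A_i)=0$. Privacy then gives $f(j\mid K_i)=f(j\mid A_i)=1$ for $j\notin K_i$. Hence
\begin{align}
f(d_i\mid S)&=0\quad\text{if } A_i\subseteq S,\label{eq:dec}\\
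f(j\mid S)&=1\quad\text{if } S\subseteq K_i\text{ and } j\notin K_i.\label{eq:priv}
\end{align}
In particular,
\begin{equation}\label{eq:mimic}
A_j\subseteq K_i\ \Longrightarrow\ K_j=K_i .
\end{equation}
Indeed, $f(d_j\mid K_i)=0$ by~\eqref{eq:dec}, so $d_j\in K_i$ by~\eqref{eq:priv}, and both sets have $s+1$ elements.

\subsubsection{For the codes}
Say that a set of messages \emph{serves} a user if the user misses exactly one of its elements.

\begin{lem}\label{lem:sums}
If $S_1,\dots,S_\ell$ are pairwise disjoint and every user is served by exactly one of them, then $\lin\le\ell$. Instead of disjointness, it suffices that no symmetric difference of two or more of the sets serves any user.
\end{lem}
\begin{proof}
Take $\kappa=1$ and send the binary sum of the messages in each set. By linearity, a message $j$ that a user misses is either a linear combination of the user's observations or independent of them. The former happens exactly when $j$ is the only missed element of a symmetric difference of some of the sets. Under either hypothesis, this means that $j$ is the only missed element of a single set, and there is exactly one such $j$.
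\end{proof}

Call two messages \emph{far} if their cyclic distance is at least $s$. No user knows two far messages.

\begin{lem}\label{lem:shapes}
Let $2\le s<m/2$.
\begin{enumerate}
\item[(a)] The set $T_p:=\{p-1,p,p+s-1\}$ serves exactly the users who know $p$.
\item[(b)] If $z\notin C$ is far from two elements of $C$, then $C\cup\{z\}$ serves exactly the users who know all of $C$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The messages $p-1$ and $p+s-1$ are far, and every user who knows $p$ knows one of them.
(b) A user who knows $z$ misses two elements of $C$. Any other user is served if and only if it knows all of $C$.
\end{proof}

\subsection{Impossible Cases}\label{sub:imp}

Let $g=1$ and $s\in\{1,m-2\}$. Every set of $s+1$ messages contains exactly two side information sets. (For $s=m-2$, this says that each message is missed by two users.) By~\eqref{eq:mimic}, the map $i\mapsto K_i$ is then two-to-one on the $m$ users, so $m$ is even.

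\subsection{Case $s<m/2$, and $g=1$ or $s=g=2$}\label{sub:small}

\subsubsection{Achievability}
It suffices to treat $g=1$. Write $m=ks+r$ with $0\le r<s$, so that $k\ge2$. The messages in $P:=\{s,2s,\dots,ks\}$ are pairwise far. A user knows none of them exactly when $r>0$ and its label is in $[1-r:0]$. Use the following sets.
\begin{itemize}
\item Split $P$ into pairs, leaving out $p:=(k-1)s$ if $k$ is odd. A pair serves exactly the users who know one of its elements.
\item If $k$ is odd, add $T_p$, which serves exactly the users who know $p$.
\item If $r>0$, add $R:=[0:s-r]\cup\{s+1\}$. Since $s+1$ is far from $0$ and $1$, this set serves exactly the users who know all of $[0:s-r]$, namely those in $[1-r:0]$.
\end{itemize}
Lemma~\ref{lem:shapes} applies in the last two items because $s=1$ forces $r=0$ and $k=m$ even. Every user is served exactly once, and the number of sets is the upper bound in~\eqref{eq:bounds}.

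We have $T_p\cap P=\{p\}$ and $R\cap P=\emptyset$, so only $T_p$ and $R$ can overlap. That requires $(k-1)s-1\le s+1$ with $k$ odd and $r>0$, that is, $(m,s)=(7,2)$. There the sets are $\{2,6\}$, $\{3,4,5\}$ and $\{0,1,3\}$. A symmetric difference of two or more of them has at least four elements, so it serves nobody. Lemma~\ref{lem:sums} thus applies in all cases.

\subsubsection{Converse}
The next two statements are proved in Appendices~\ref{app:one} and~\ref{app:two}.

\begin{prop}\label{prop:one}
If $s<m/2$, and either $g=1$ or $s=g=2$, then $f(p)=1$ for every message $p$.
\end{prop}

\begin{prop}\label{prop:two}
If $f(p)=1$ for every message $p$, and $k$ users have pairwise disjoint side information sets, then $f(\Z_m)\le m-\lceil k/2\rceil$.
\end{prop}

Apply them to the users $0,s,\dots,(k-1)s$, which exist because $g\mid s$. By~\eqref{eq:len}, $\ell^\star\ge\lceil k/2\rceil$.

\subsection{Remaining Cases}\label{sub:rest}

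\subsubsection{Converse}
By~\eqref{eq:dec}, $f(\Z_m)=f(\Z_m\setminus\{d_i\})\le m-1$, so $\ell^\star\ge1$. Every user misses at least one element of the set of desired messages. If this set is not a $1$-factor, some user $i$ misses both $d_i$ and some $d_j\ne d_i$. Applying~\eqref{eq:dec} to $j$ and then to $i$ gives
\[
f(\Z_m)=f(\Z_m\setminus\{d_j\})=f(\Z_m\setminus\{d_i,d_j\})\le m-2,
\]
so $\ell^\star\ge2$.

A $1$-factor serves every user, so it gives $\lin\le1$. From now on we assume that there is none, and we find two sets as in Lemma~\ref{lem:sums}.

\subsubsection{Achievability for $s<m/2$}
Here $g\ge2$ and $(s,g)\ne(2,2)$. If $s\le2$, then $s<g$, so nobody knows message $-1$ and $\{-1\}$ is a $1$-factor. Hence $s\ge3$. A singleton serves the users who miss it, so we need a disjoint set serving the users who know it.

If $g\ge3$ or $s$ is even, choose $p$ with $p+1\not\equiv0,s\pmod g$. No $A_i$ begins at $p+1$ or ends at $p$, so the same users know $p$ and $p+1$. Take $\{p+1\}$ and $T_p$.

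Otherwise $g=2$ and $s$ is odd. Both ends of every $A_i$ are even, so a user knows $1$ if and only if it knows $0$ and $2$. As $m$ is even, $m\ge2s+2$, and $s+2$ is far from $0$ and $2$. Take $\{1\}$ and $\{0,2,s+2\}$.

\subsubsection{Achievability for $s\ge m/2$}
Each user misses an arc of $b:=m-s\le m/2$ messages. Call any arc of this size a \emph{window}. If $b\mid m$, the multiples of $b$ form a $1$-factor. If $b=2$ and $g\ge2$, the users' windows are disjoint, and again there is a $1$-factor. The case $b=2$, $g=1$, $m$ odd is the impossible one. So $b\ge3$ and $m=qb+r$ with $0<r<b$.

Partition the circle into the two integer intervals
\[
J:=[r-b+1:b-1],\qquad C:=[b:e],
\]
where $e:=m+r-b>b$. Choose $c\in[1:b-1]\setminus\{r\}$, and let
\begin{align*}
X&:=\{r,r+b,\dots,r+qb\},\\
Y&:=(C\setminus X)\cup\{j\in J: j\equiv c\pmod b\}.
\end{align*}
Since $r+qb=m$, we have $X\cap J=\{0,r\}$, so $X$ and $Y$ are disjoint. Both ends of $C$ lie in $Y$, because their residues modulo $b$ are $0$ and $2r$, not $r$.

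Consecutive points of $X$ are $b$ apart, except for $0$ and $r$. The windows containing $[0:r]$ are exactly those inside $J$. Each of them meets $X$ twice and $Y$ once. Every other window meets $X$ exactly once, and it remains to show that it meets $Y$ at least twice.

A window inside $C$ has $b-1\ge2$ points of $Y$. A window inside neither $J$ nor $C$ contains an end of $C$. The reflection $j\mapsto r-j$ preserves $X$, $J$ and $C$, swaps the ends of $C$, and replaces the residue $c$ by $r-c\not\equiv0,r\pmod b$. So we may assume that the window contains $b\in Y$. Then it also contains either $c$ or all of $[b:b+c]$. In the first case $c$ is a second point of $Y$, and in the second case $\min(b+c,e)$ is. Thus exactly one of $X$ and $Y$ serves each user. \hfill$\square$

\section{Conclusion}\label{sec:conc}

We gave an elementary proof of the theorem of Liu and Tuninetti on private PICOD with circular side information and one desired message per user. Their linear converse turns out to hold for all codes with vanishing error and leakage. When $s<m/2$, $g=1$ and $s\nmid m$, the gap of one transmission in~\eqref{eq:bounds} remains.

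\appendices

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

If $p\notin K_i$ for some user $i$, then $f(p)=1$ by~\eqref{eq:priv}. Suppose instead that $p\in K_i$ for every user. After a rotation, and the reflection $j\mapsto1-j$ if $g=2$ and $p$ is odd, we may take $p=0$. Then $K_i=A_i\cup\{0\}$ for all users $i$, except those who know $0$. By~\eqref{eq:dec},
\[
f(K_0\mid0)=f(A_0\mid0)\le s-1 .
\]
We reach a contradiction by showing that $f(K_0\mid0)=s$.

Let $g=1$. Then $K_1=[0:s]\supset A_0$, so $K_0=[0:s]$ by~\eqref{eq:mimic}. For $j\in[1:s]$ we have $j+s<m$, hence $K_{j+1}=\{0\}\cup[j+1:j+s]$. The chain rule and~\eqref{eq:priv} give
\[
f(K_0\mid0)=\sum_{j=1}^{s}f\bigl(j\mid\{0\}\cup[j+1:s]\bigr)=s .
\]

Let $s=g=2$, so that $K_0=\{0,1,d_0\}$. As $m\ge6$, there are at least two other users. One of them knows $d_0$ and another does not, and both miss $1$ and desire $0$. Applying~\eqref{eq:priv} to these two users gives
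\[
f(K_0\mid0)=f(1\mid\{0,d_0\})+f(d_0\mid0)=2 .
\]

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

Start with $U=\emptyset$. As long as one of the $k$ users has $A_i\cap U=\emptyset$, add its $K_i$ to $U$. Each $K_i$ meets at most two of the $k$ side information sets, so there are at least $\lceil k/2\rceil$ steps.

At each step $K_i\cap U\subseteq\{d_i\}$, so $f(K_i\cap U)=|K_i\cap U|$ by hypothesis. Also $f(K_i)=f(A_i)\le s$. Therefore
\begin{align*}
f(K_i\mid U)&\le f(K_i\mid K_i\cap U)\\
&\le s-|K_i\cap U|=|K_i\setminus U|-1 .
\end{align*}
Each step thus raises $|U|-f(U)$ by at least one. For the final $U$ we obtain
\[
f(\Z_m)\le f(U)+m-|U|\le m-\lceil k/2\rceil .
\]

\end{document}
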